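# On the 2n − 1 Iteration Bound for a Saturating Active Set Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Schofield's active set algorithm for bound-constrained least squares is stated to need at most 2n − 1 iterations for n variables, starting from an empty working set. This statement is false, so no proof of it at full strength exists. An integer problem with four variables is given on which the algorithm cycles without reaching the solution, and it extends to every n ≥ 4. For strictly convex problems with n = 2 or n = 3, the bound is shown to be true and sharp by a short argument. A second family of problems shows that the iteration count can be exponential even when the cost never increases.**

## I. INTRODUCTION

A control allocator typically has to solve, within each sampling period, a problem of the form

$$\min\ q(u)=\tfrac12\|Au-b\|_2^2\quad\text{subject to}\quad \ell\le u\le h, \tag{1}$$

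where $u\in\mathbb R^n$. Active set methods are well suited to this task [2], [3], and a bound on their iteration count is valuable in real time. Schofield [1] proposed a variant which saturates all infeasible variables at once. Proposition 1 of [1] asserts that, from an empty working set, this variant converges within $2n-1$ iterations.

The assertion is false in general, and this paper determines the dimensions in which it holds. Throughout, $A$ has full column rank, $\ell_i<h_i$ for all $i$, and arithmetic is exact. For $n=2,3$ the bound is correct (Proposition 1). For every $n\ge4$ the algorithm can cycle (Proposition 2). Even runs with nonincreasing cost can have exponential length (Proposition 3). No lemma of [1] is used.

Related methods are known to behave similarly. The Newton-min method for P-matrix complementarity problems converges in orders one and two, but can cycle from order three onward [4]. Cycling of primal-dual active set methods, and a remedy, are treated in [5]. These methods update the working set differently, so their examples do not decide the present question. Disser and Mosis [6] recently proved an exponential lower bound for the Lawson–Hanson nonnegative least squares algorithm. The exponential example below instead adapts the idea of long transients in threshold networks with a quadratic energy [7], [8], with a scaling in the manner of Klee and Minty [9].

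## II. CONTROL ALLOCATION

The weighted allocation cost used in [1], [2] is

$$\|W_u(u-u_d)\|_2^2+\gamma\|W_v(Bu-v)\|_2^2,\qquad \gamma>0. \tag{2}$$

When $W_u$ is nonsingular, stacking the two terms gives (1) with $A$ of full column rank.

Conversely, every problem (1) with $n\ge2$ arises from an overactuated allocation problem. Let $H=A^TA$, let $\mu>0$ be its least eigenvalue, and let $z$ be the unconstrained minimizer of $q$. Write $H-\mu I=\gamma B^TB$, where $B$ has $n-1$ rows. With $W_u=\sqrt\mu\,I$, $W_v=I$, $u_d=z$ and $v=Bz$, the cost (2) equals $2q$ up to a constant. Here $u_d$ is not required to be feasible.

## III. THE ACTIVE SET ALGORITHM

Let $g(u)=A^T(Au-b)$ be the gradient. Coordinate $i$ is called *settled* at a feasible point $u$ if it satisfies its Karush–Kuhn–Tucker condition:

$$g_i(u)>0\ \Rightarrow\ u_i=\ell_i,\qquad g_i(u)<0\ \Rightarrow\ u_i=h_i. \tag{3}$$

By convexity, a point of a face of the box minimizes $q$ on that face exactly when all coordinates that vary on the face are settled.

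The *working set* $\mathcal W$ lists the variables fixed at a bound. The others are *free*. Let $\operatorname{sat}(z)$ be the point obtained by clipping each $z_i$ to $[\ell_i,h_i]$. Algorithm 2 of [1], with the update (15) of that paper, then reads as follows.

> **Algorithm 1.** Start from a feasible $u$ and $\mathcal W=\emptyset$. In each iteration, compute the minimizer $z$ of $q$ subject only to $z_i=u_i$ for $i\in\mathcal W$, and take one of two actions.
>
> *Saturation* ($z$ infeasible). Set $u=\operatorname{sat}(z)$. Add to $\mathcal W$ every free variable that is at a bound and settled at $u$.
>
> *Test* ($z$ feasible). Set $u=z$. Stop if all coordinates are settled. Otherwise release from $\mathcal W$ the variable with the most negative multiplier, that is, an unsettled $i$ with largest $|g_i(u)|$.

As in the two-dimensional example of [1], the final test counts as an iteration. For $n=1$ the solution is therefore reached in one iteration, although a second may be needed to confirm it.

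*Reflecting* a coordinate means replacing $u_i$ by $-u_i$. This exchanges its lower and upper bounds and does not otherwise affect the run.

## IV. CONVERGENCE PROPERTIES

### A. Identification of Active Bounds

The analysis rests on one inner product. The case of the following lemma in which $y$ solves (1) is the observation behind Lemma 1 of [1].

**Lemma 1:** Suppose that the unconstrained minimizer $z$ is infeasible, and let $p=\operatorname{sat}(z)$. Let $y$ be a feasible point at which each coordinate $i$ is settled or satisfies $y_i=p_i$. Then some coordinate $j$ is settled at $y$ and satisfies

$$y_j=p_j\in\{\ell_j,h_j\},\qquad g_j(y)\ne0.$$

*Proof:* Since $g(y)^T(y-z)=\|A(y-z)\|_2^2>0$, some $j$ has $g_j(y)(y_j-z_j)>0$. After a reflection, $g_j(y)>0$ and $y_j>z_j$. If $j$ is settled, then $y_j=\ell_j$. If $y_j=p_j$, then $p_j>z_j$, and again $y_j=\ell_j$. In both cases $z_j<\ell_j=y_j=p_j$, and $j$ is settled. ■

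The lemma also applies on any face, regarded as a problem in its free variables. Taking $y=p$ shows that **every saturation fixes at least one new variable**.

At a vertex $w$ of the box, put $\sigma_i=1$ if $w_i=\ell_i$ and $\sigma_i=-1$ if $w_i=h_i$.

**Lemma 2:** Suppose that an iteration begins with $d\le2$ free variables, and let $w$ minimize $q$ on the face defined by $\mathcal W$.

(a) The next test takes place at $w$, after at most $d$ saturations.

(b) If two saturations occur before this test, then $w$ is a vertex and $\sigma_i\sigma_jH_{ij}>0$, where $i,j$ are the two free variables.

*Proof:* (a) Each saturation fixes a variable, so at most $d$ occur. The test point is clearly $w$ if $d\le1$ or if $z$ is feasible. Otherwise let $p=\operatorname{sat}(z)$. If the first saturation fixes both variables, both are settled and $p=w$.

Suppose that it fixes only $i$. By the case $d=1$, the next test is at a point $y$ with $y_i=p_i$ and $j$ settled. Apply Lemma 1 on the face. It cannot supply $j$, since then $y=p$ and $j$ would have been fixed together with $i$. Hence it supplies $i$. Both variables are thus settled, and $y=w$.

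(b) Two saturations fix both variables, so $w$ is a vertex. Reflect so that both are at their lower bounds, which leaves $\sigma_i\sigma_jH_{ij}$ unchanged. Then $g_i(w),g_j(w)\ge0$. If $H_{ij}\le0$, the corresponding $2\times2$ block $M$ of $H$ has an entrywise nonnegative inverse. In the free coordinates this gives $z=w-M^{-1}g(w)\le w$. The first saturation then lands at $w$ and fixes both variables, a contradiction. ■

### B. The Bound for Two and Three Variables

**Proposition 1:** For $n=2$ and $n=3$, Algorithm 1 stops at the solution of (1) within $2n-1$ iterations.

*Proof:* For $n=2$ this is Lemma 2(a). Let $n=3$. The first test occurs by iteration four, at a point $y$. Assume that $y$ is not optimal, since otherwise there is nothing to prove. The first iteration is then a saturation, which moves to a point $p$ and fixes a nonempty set $S$. By Lemma 2(a), all coordinates outside $S$ are settled at $y$, while $y_i=p_i$ for $i\in S$.

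Number the coordinates so that 1 is unsettled at $y$ and 2 is supplied by Lemma 1. Then $1\in S$, so 1 is settled at $p$, and hence $y\ne p$. As $y_1=p_1$ and $y_2=p_2$, it follows that $y_3\ne p_3$. Thus $3\notin S$, and 3 is settled at $y$. After reflections,

$$p=(\ell_1,\ell_2,p_3),\qquad y=(\ell_1,\ell_2,y_3),\qquad y_3>p_3,$$

with $g_1(y)<0\le g_1(p)$ and $g_2(y)>0$. The test releases variable 1, the only unsettled one. The identity

$$g_i(y)-g_i(p)=H_{i3}(y_3-p_3) \tag{4}$$

gives $H_{13}<0$.

Let $w$ minimize $q$ on the facet $F=\{u_2=\ell_2\}$. The point $y$ is optimal on the edge $u_1=\ell_1$ of $F$ but not on $F$, so $w_1>\ell_1$. Since $H_{13}<0$, the best feasible value of $u_3$ on $F$ is a nondecreasing function of $u_1$. Therefore

$$w_1>p_1=\ell_1,\qquad w_3\ge y_3>p_3\ge\ell_3. \tag{5}$$

Coordinates 1 and 3 are settled at $w$, and $w_2=p_2$, so Lemma 1 applies to $w$. By (5) it can only supply coordinate 2. Hence $w$ solves (1).

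It remains to count iterations. At the first test $\mathcal W$ contains 1 and 2, because $g_1(y)$ and $g_2(y)$ are nonzero.

*Case $\mathcal W=\{1,2\}$.* The first test occurs by iteration three and leaves the facet $F$ to be solved. If $w$ is a vertex, then (5) gives $\sigma_1=\sigma_3=-1$, so $\sigma_1\sigma_3H_{13}<0$. By Lemma 2, at most one saturation therefore precedes the final test at $w$. The total is at most five.

*Case $\mathcal W=\{1,2,3\}$.* Here (5) gives $y_3=w_3=h_3$. Thus $w$ lies on the edge obtained by releasing variable 1, and at most two more iterations are needed. It suffices to show that at most two saturations precede the first test. This is clear if $S=\{1,2\}$. If $S=\{1\}$, variable 2 was at its bound at $p$ but was not fixed, so $g_2(p)<0<g_2(y)$. Then (4) gives $H_{23}>0$, so $\sigma_2\sigma_3H_{23}<0$ at the vertex $y$. Lemma 2(b), on the facet $u_1=\ell_1$, allows only one saturation between the first iteration and the first test. ■

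No nondegeneracy assumption was used. Section V-B shows that both bounds are attained.

## V. EXAMPLES

### A. Four Dimensional Example

**Proposition 2:** For every $n\ge4$ there is a problem (1), with integer data and nonsingular $A$, on which Algorithm 1 cycles from every feasible starting point and never reaches the solution.

*Proof:* For $n=4$, take

$$A=\begin{pmatrix}1&0&0&0\\-6&1&0&0\\8&-1&1&0\\0&-4&0&4\end{pmatrix},\qquad b=\begin{pmatrix}-1\\5\\-1\\8\end{pmatrix},\qquad 0\le u_i\le20. \tag{6}$$

In terms of the residual $r=Au-b$, the gradient is

$$g=(r_1-6r_2+8r_3,\ \ r_2-r_3-4r_4,\ \ r_3,\ \ 4r_4).$$

The first five iterations are listed below, with $r$ and $g$ evaluated at the new iterate $u$.

| | $\mathcal W$ | $z$ | $u$ | $r$ | $g$ | Action |
|---|---|---|---|---|---|---|
| 1 | ∅ | (−1, −1, 6, 1) | (0, 0, 6, 1) | (1, −5, 7, −4) | (87, 4, 7, −16) | fix 1, 2 |
| 2 | {1, 2} | (0, 0, −1, 2) | (0, 0, 0, 2) | (1, −5, 1, 0) | (39, −6, 1, 0) | fix 3 |
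| 3 | {1, 2, 3} | (0, 0, 0, 2) | $z$ | (1, −5, 1, 0) | (39, −6, 1, 0) | release 2 |
| 4 | {1, 3} | (0, 3, 0, 5) | $z$ | (1, −2, −2, 0) | (−3, 0, −2, 0) | release 1 |
| 5 | {3} | (1, 10, 0, 12) | $z$ | (2, −1, −1, 0) | (0, 0, −1, 0) | release 3 |

Each $z$ is the required minimizer, because the free components of $g(z)$ vanish. In row 1 this follows from $Az=b$, and in row 2 from $Az-b=(1,-5,0,0)$. In the other rows it is displayed.

After row 5 the working set is empty. The next $z$ is again the unconstrained minimizer, so the five rows repeat forever. The solution is $u^*=(0,5,4,7)$, where $r=g=(1,0,0,0)$, and it is never visited.

For $n>4$, add the terms $\frac12(u_i-1)^2$ with $0\le u_i\le20$, for $i=5,\dots,n$. These variables remain free and equal to 1. ■

Every decision in the table rests on strict inequalities, so the cycle survives small perturbations of the data. It also survives if a saturation is allowed to discard unsettled members of $\mathcal W$, since this merely skips row 3.

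### B. Exponentially Long Descent

**Proposition 3:** For every $n\ge2$ there is a problem (1), with nonsingular $A$ and rational entries of $O(n)$ bits, on which Algorithm 1 stops after more than $2^{\lfloor(n+1)/3\rfloor}$ iterations. From the center of the box, every saturation strictly decreases $q$, and every test leaves the iterate unchanged.

*Proof:* Index the variables by $0,\dots,n-1$. Put $\varepsilon=1/256$ and $u_k=\varepsilon^{2k}x_k$, with bounds $0\le x_k\le1$. Define $\varphi_0=0$, $\varphi_1=1+x_0$ and, for $k=1,4,7,\dots$,

$$\varphi_{k+1}=x_k-x_0,\qquad \varphi_{k+2}=x_k-x_{k+1},\qquad \varphi_{k+3}=x_{k+1}-x_k+2x_{k+2}-2x_0,$$

keeping only the forms with index below $n$. Let

$$q=\tfrac12\sum_{k=0}^{n-1}\varepsilon^k\rho_k^2,\qquad \rho_k=x_k+1-3\varphi_k. \tag{7}$$

Each $\varphi_k$ involves only earlier variables, so $A$ is triangular and nonsingular. On the box, $|\rho_k|\le11$ and $|\partial\rho_i/\partial x_k|\le6$. Hence

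$$g_k=\frac{\partial q}{\partial u_k}=\varepsilon^{-k}(\rho_k+\theta_k),\qquad |\theta_k|\le\frac{66\varepsilon}{1-\varepsilon}<\frac12. \tag{8}$$

When $x_0,\dots,x_{k-1}$ are binary, $\varphi_k$ is an integer. Define the *target* of $x_k$ to be 1 if $\varphi_k\ge1$, and 0 otherwise. For all $x_k\in[0,1]$, target 1 gives $\rho_k\le-1$, and target 0 gives $\rho_k\ge1$. By (8), $g_k$ has the same sign as $\rho_k$, and

$$\tfrac12\varepsilon^{-k}<|g_k|<12\varepsilon^{-k}.$$

At a vertex, a variable is therefore settled exactly when it equals its target, and a test releases the unsettled variable of largest index. The derivative in that variable has a constant nonzero sign along the whole edge. The next iteration is thus a saturation which *flips* the variable to its target, fixes it, and strictly decreases $q$.

The unconstrained minimizer is $x=-\mathbf 1$, where all $\rho_k$ vanish. The first iteration moves to $x=0$ and fixes every variable except $x_1$. From the center this decreases the cost, since the cost at $x=t\mathbf 1$ is a positive multiple of $(1+t)^2$. Flips and tests then alternate. No vertex is visited twice, so the algorithm stops after $1+2f$ iterations, where $f$ is the number of flips.

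The variable $x_0$ stays at 0, and $x_1$ flips once. Consider a block $(x_k,x_{k+1},x_{k+2},x_{k+3})$ with $k\in\{1,4,7,\dots\}$ and $k+3<n$. Just before $x_k$ flips, all later variables are settled, so the block reads 0000 or 1100. No variable of index at most $k$ flips again until the block is settled. Variables beyond the block do not affect its targets. The block therefore follows one of the sequences

$$0000\to1000\to1010\to1011\to1111\to1101\to1100,$$
$$1100\to0100\to0101\to0001\to0000.$$

In both, one flip of $x_k$ causes two flips of $x_{k+3}$. With $m=\lfloor(n-2)/3\rfloor$, the variable $x_{3m+1}$ flips at least $2^m$ times. Hence $1+2f>2^{m+1}$, as claimed. ■

For $n=2$ this run has one flip, and for $n=3$ it has two. The iteration counts are 3 and 5, so Proposition 1 is sharp.

### C. Discussion

Example (6) locates the error in [1]. Lemma 1 of that paper claims, for an arbitrary set of free variables, that one of the bounds they meet on saturation is active at the solution of the full problem. In row 2 the only such bound is $u_3=0$, whereas $u_3^*=4$. The valid conclusion concerns the minimizer on the current face. The count in [1] also makes no allowance for a variable being fixed and released repeatedly.

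The cycle is possible because saturation can raise the cost. In (6), $2q$ takes the values $91,27,27,9,6$ and then returns to $91$. A natural safeguard is to take the classical step along a line [2], [3] whenever saturation fails to lower the cost. This does not restore a polynomial bound, because the safeguard is never triggered in the runs of Proposition 3.

## VI. CONCLUSIONS

For strictly convex problems with $n\ge2$, the $2n-1$ bound of [1] holds exactly in dimensions two and three, where it is sharp. With four or more variables the algorithm need not converge, and its convergent runs can be exponentially long. These worst cases do not contradict the simulation results in [1]. A real-time guarantee for four or more actuators must, however, use further properties of the particular allocation problem.

## REFERENCES

[1] B. Schofield, "On active set algorithms for solving bound-constrained least squares control allocation problems," in *Proceedings of the American Control Conference*, Seattle, 2008.

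[2] O. Härkegård, "Efficient active set algorithms for solving constrained least squares problems in aircraft control allocation," in *Proceedings of the 41st IEEE Conference on Decision and Control*, Las Vegas, 2002.

[3] Å. Björck, *Numerical Methods for Least Squares Problems*. SIAM, 1996.

[4] I. Ben Gharbia and J. C. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix," *Mathematical Programming*, vol. 134, pp. 349–364, 2012.

[5] F. E. Curtis, Z. Han, and D. P. Robinson, "A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization," *Computational Optimization and Applications*, vol. 60, pp. 311–341, 2015.

[6] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

[7] A. Haken and M. Luby, "Steepest descent can take exponential time for symmetric connection networks," *Complex Systems*, vol. 2, pp. 191–196, 1988.

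[8] E. Goles and S. Martínez, "Exponential transient classes of symmetric neural networks for synchronous and sequential updating," *Complex Systems*, vol. 3, pp. 589–597, 1989.

[9] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, O. Shisha, Ed. Academic Press, 1972, pp. 159–175.
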